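# A Short Convergence Proof for Zero-Order One-Point Distributed Stochastic Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of agents that minimize the average of their smooth objectives, each seeing one noisy function value per round. Mhanna and Assaad introduced a gradient-tracking method for this problem, 1P-DSGT. Their main theorem states that it converges almost surely to the optimum when the objective is strictly convex and the iterates are bounded. We derive this theorem from a single supermartingale inequality. The Lyapunov function is the squared distance from the average iterate to a small ball around the optimum, plus one term for the network. The proof needs no extra condition on the step sizes, and it shows that boundedness of the iterates need not be assumed. Shrinking the ball to a point gives the $O(1/\sqrt k)$ rate and the $O(\sqrt k)$ regret bound, up to the exit time from a region of strong convexity.

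## 1. Introduction

Zero-order methods optimize a function from its values alone. The most frugal of them use one value per step: they query a randomly perturbed point and multiply the answer by the perturbation (Spall, 1997; Flaxman et al., 2005). The result is a biased and very noisy estimate of a multiple of the gradient.

In distributed optimization the objective is also split among agents that talk only to their neighbors. Gradient tracking gives each agent a second variable that follows the average gradient of the network (Qu and Li, 2018; Pu and Nedić, 2021). Mhanna and Assaad (2022), cited below as [MA22], combined the two techniques. An analysis of their method must control the bias, the noise and the disagreement between agents. We show that one inequality controls all three.

### 1.1 Problem Description

Agents $i=1,\dots,n$ seek the minimizer $x^*$ of

$$\mathcal F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\mathbb E_S f_i(x,S),\qquad x\in\mathbb R^d,$$

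where $S$ is a random state. In each round, agent $i$ observes $f_i$ at one point, for a fresh state and with additive noise.

### 1.2 Function Classes

We use two classes.

- $\mathcal C_{smo}$ consists of the $C^2$ functions whose Hessian has spectral norm at most $L$ everywhere.
- $\mathcal C_{rad}$ consists of the $C^1$ functions $F$ with a minimizer $x^*$ such that $\langle x-x^*,\nabla F(x)\rangle>0$ for all $x\neq x^*$.

A convex $C^1$ function with a unique minimizer lies in $\mathcal C_{rad}$, because $\langle x-x^*,\nabla F(x)\rangle\ge F(x)-F(x^*)$. This covers the strictly convex objectives of [MA22].

### 1.3 Related Work

The closest work is [MA22, Theorem 4]. Its proof bounds the accumulated noise by a maximal inequality, expands the tracker over its whole history, proves two summability statements for the disagreement, and ends with an argument by contradiction. Two of its steps need further justification.

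- Its Appendix C.2 turns a second-moment bound on the estimates into a pathwise bound that is uniform in time. No such bound holds for Gaussian query noise.
- Its Appendix C.1 treats the bias as eventually negligible relative to the gradient. This does not follow from the bias tending to zero, since the gradient also vanishes at $x^*$.

Mhanna and Assaad (2023) analyze the same method for nonconvex objectives. They assume bounded iterates, decreasing step sizes and, in the notation below, $\sum\alpha_k\gamma_k^3<\infty$. Mhanna and Assaad (2024) treat strongly convex objectives for a method without tracking. We know of no other proof of [MA22, Theorem 4] under its own step-size condition.

In general stochastic approximation, the ODE method allows any vanishing bias once the iterates are known to be bounded (Kushner and Clark, 1978). See Bianchi et al. (2013) for distributed stochastic approximation. Karandikar and Vidyasagar (2023) obtain boundedness from a supermartingale, under a summability condition on the bias that here reads $\sum\alpha_k\gamma_k^2<\infty$. Xin et al. (2020) apply the lemma of Robbins and Siegmund (1971) to gradient tracking with unbiased gradients.

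Our ingredients have precedents. Ignoring a small ball around the target goes back to Dvoretzky (1956) and to the treatment of his theorem by Robbins and Siegmund (1971). X. Liu et al. (2025) likewise handle non-summable errors by proving convergence to a set. Subtracting the current gradient from the tracker is a known change of variables; see Y. Liu et al. (2023). Lyapunov functions that join the average error to the network error are also standard; see Alghunaim et al. (2026) for a recent example.

### 1.4 Contributions

We give a short, complete proof of [MA22, Theorem 4]. It rests on two observations.

1. Outside a fixed ball around $x^*$, the radial slope of $\mathcal F$ eventually exceeds the bias. Inside the ball, the squared distance to the ball has zero gradient. The bias therefore never has to be summed.
2. With a suitable weight, the disagreement and the tracking error merge into one scalar that contracts in one step. This holds for arbitrary step sizes, monotone or not.

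Adding the two resulting inequalities gives stability, consensus and optimality together. There is no separate estimate of the accumulated noise, no expansion of the tracker and no prior bound on the iterates. The only limit theorem we import is that a supermartingale bounded below converges almost surely. The whole proof is in Appendices A–C. Appendices D and E derive the rate and the regret bound from the same computation.

### 1.5 Notation

Bold letters denote $n\times d$ matrices with one row per agent, and a bar denotes the average row. Thus $\mathbf x_k$ has rows $x_{i,k}$ and average $\bar x_k$. The vector of ones is $\mathbf 1$, and $J=\frac1n\mathbf 1\mathbf 1^T$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_2$ is the spectral norm, and $t^\pm=\max\{\pm t,0\}$. We put

$$u_k=\|\mathbf x_k-\mathbf 1\bar x_k\|,\qquad d_k=\|\bar x_k-x^*\|^2 .$$

The $\sigma$-field $\mathcal H_k$ is generated by everything drawn before round $k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal H_k]$. In round $k$, agent $i$ has a state $S_{i,k}$ distributed as $S$, a perturbation $\Phi_{i,k}\in\mathbb R^d$ and a query noise $\zeta_{i,k}$.

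### 1.6 Basic Assumptions

**Assumption 1** (on the graph). The mixing matrix $W$ is symmetric, nonnegative and doubly stochastic, with positive diagonal. Its positive entries define a connected graph.

**Assumption 2** (on the objective function). Each $F_i$ lies in $\mathcal C_{smo}$, and $\mathcal F\in\mathcal C_{rad}$.

**Assumption 3** (on the local functions). Each $f_i(\cdot,S)$ is $L_S$-Lipschitz, and $L_S$ and $f_i(0,S)$ are square integrable.

**Assumption 4** (on the additive noise). We have $\mathbb E[\zeta_{i,k}\mid\mathcal H_k,\Phi_{i,k}]=0$ and $\mathbb E_k\zeta_{i,k}^2\le c_4<\infty$.

The identities $\omega^T(I\pm W)\omega=\frac12\sum_{i,j}w_{ij}(\omega_i\pm\omega_j)^2$ show that the eigenvalues of $W$ lie in $(-1,1]$, and that only constant vectors have eigenvalue $1$. We can therefore fix $r\in(0,1)$ with

$$\|W-J\|_2\le r^2. \tag{1}$$

## 2. Distributed Stochastic Gradient-Tracking Method

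For a query radius $\gamma_k>0$, the one-point estimate of agent $i$ is

$$g_{i,k}=\Phi_{i,k}\big(f_i(x_{i,k}+\gamma_k\Phi_{i,k},S_{i,k})+\zeta_{i,k}\big).$$

### 2.1 The 1P-DSGT Algorithm

The method of [MA22] starts from any fixed $\mathbf x_0$ and from $\mathbf y_0=\mathbf g_0$. With step sizes $\alpha_k>0$, it iterates

$$\mathbf x_{k+1}=W(\mathbf x_k-\alpha_k\mathbf y_k),\qquad \mathbf y_{k+1}=W\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k. \tag{2}$$

The matrix $\mathbf x_k$ is $\mathcal H_k$-measurable. Averaging the rows gives

$$\bar y_k=\bar g_k,\qquad \bar x_{k+1}=\bar x_k-\alpha_k\bar g_k. \tag{3}$$

**Assumption 5** (on the step sizes). We have $\gamma_k\to0$, $\sum\alpha_k\gamma_k=\infty$ and $\sum\alpha_k^2<\infty$.

**Assumption 6** (on the random perturbation). For each $i$ and $k$, the perturbation $\Phi_{i,k}$, the state $S_{i,k}$ and the past $\mathcal H_k$ are independent. For constants $c_2,c_3>0$,

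$$\mathbb E\Phi_{i,k}=0,\qquad \mathbb E\,\Phi_{i,k}\Phi_{i,k}^T=c_2I,\qquad \|\Phi_{i,k}\|\le c_3 .$$

**Example.** Assumption 5 allows $\alpha_k=(k+1)^{-3/4}$ and $\gamma_k=1/\log(k+2)$. Then $\sum\alpha_k\gamma_k^j=\infty$ for every $j$, so both summability conditions in Section 1.3 fail.

**Remark** (on the hypotheses of [MA22]). The square integrability, centering and independence in Assumptions 3, 4 and 6 are only partly listed in the assumptions of [MA22], but all are used in its Appendix A. We do not need its conditions $\nabla F_i(x^*)=0$ and $\det\nabla^2F_i(x^*)>0$, or any independence between agents.

That paper requires strict convexity and displays its consequence $\langle x-x^*,\nabla\mathcal F(x)\rangle\ge0$. This weak inequality alone would not suffice: a single noiseless agent with $f(x)=-((1-\|x\|^2)^+)^3$ never moves if it starts far from the origin.

### 2.2 Convergence Results

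We need only the first two conditional moments of the estimate. Put $\kappa=Lc_3^3/(2c_2)$.

**Lemma 1.** Under Assumptions 2–6, there is a constant $M$ such that

$$\mathbb E_k\|\mathbf g_k\|^2\le M(1+\|\mathbf x_k\|^2), \tag{4}$$

$$\mathbb E_k\bar g_k=c_2\gamma_k\big(\nabla\mathcal F(\bar x_k)+b_k\big),\qquad \|b_k\|\le\kappa\gamma_k+\frac{L}{\sqrt n}u_k. \tag{5}$$

Proof: Appendix A.

The noise is handled by a classical lemma, whose short proof we recall for completeness.

**Lemma 2** (Robbins and Siegmund, 1971). Let $V_k,\xi_k,\eta_k\ge0$ be integrable and $\mathcal H_k$-measurable, and let $\beta_k\ge0$ be summable constants. Suppose that $\sum\xi_k<\infty$ almost surely and

$$\mathbb E_kV_{k+1}\le(1+\beta_k)V_k+\xi_k-\eta_k .$$

Then, almost surely, $V_k$ has a finite limit and $\sum\eta_k<\infty$.

Proof: Appendix B.

We can now state the main theorem.

**Theorem 1.** Let Assumptions 1–6 hold, and suppose that either

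1. $\mathcal F$ is convex, or
2. $\sup_k\|\bar x_k\|<\infty$ almost surely.

Then, almost surely, $d_k\to0$ and $\sum_k u_k^2<\infty$. In particular, $\bar x_k\to x^*$ and $x_{i,k}-\bar x_k\to0$ for every $i$.

Proof: Appendix C.

Theorem 4 of [MA22] assumes both strict convexity and bounded iterates, so Theorem 1 contains it.

### 2.3 Convergence Rate

The rate results of [MA22] add strong convexity on all of $\mathbb R^d$. This is incompatible with Assumption 3, which makes $\nabla\mathcal F$ bounded. We therefore impose it on a ball and follow the iterates until they leave that ball.

**Assumption 7.** There are $\lambda>0$ and $R<\infty$ such that $\langle x-x^*,\nabla\mathcal F(x)\rangle\ge\lambda\|x-x^*\|^2$ whenever $\|x\|\le R$.

Let $\chi_k$ be the indicator of the event $\{\max_{j\le k}\|\mathbf x_j\|\le R\}$, and define

$$D_k=\mathbb E[\chi_kd_k],\qquad U_k=\mathbb E[\chi_ku_k^2],\qquad \bar M=\sup_k\mathbb E[\chi_k\|\bar g_k\|^2].$$

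By (4), $\bar M$ is finite. The uniform moment bounds in [MA22] come from treating the iterates as confined to a fixed ball. In that case $\chi_k=1$, and $D_k$ is the expected divergence studied there. In the setting of Theorem 1, the probability that $\chi_k=1$ for all $k$ tends to one as $R\to\infty$.

#### 2.3.1 General Form of $\alpha_k$ and $\gamma_k$

**Theorem 2.** Let Assumptions 1–7 hold. Fix $A\in(0,2\lambda c_2)$ and $\sigma<A$, and set

$$B=Lc_3^3,\qquad C=\frac{c_2^2L^2}{n(2\lambda c_2-A)} .$$

Suppose that numbers $h_k>0$ and $\varsigma>0$ satisfy $D_K\le\varsigma^2h_K$ for some $K$ and, for all $k\ge K$,

$$A\alpha_k\gamma_k\le1,\qquad h_{k+1}\ge(1-\sigma\alpha_k\gamma_k)h_k,$$

$$(A-\sigma)\varsigma^2h_k\ge B\varsigma\gamma_k\sqrt{h_k}+CU_k+\bar M\alpha_k/\gamma_k. \tag{6}$$

Then $D_k\le\varsigma^2h_k$ for all $k\ge K$.

Proof: Appendix D.1.

Take $A=\lambda c_2$ and either $h_k=\gamma_k^2$ or $h_k=\alpha_k/\gamma_k$. Solving (6) for $\varsigma$ gives the two bounds of [MA22, Theorem 5], with $U_k$ in place of the estimate of the disagreement used there.

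#### 2.3.2 A Special Case of $\alpha_k$ and $\gamma_k$

**Theorem 3.** Let Assumptions 1–7 hold with $\alpha_k=\alpha_0(k+1)^{-s_1}$ and $\gamma_k=\gamma_0(k+1)^{-s_2}$, where $\frac12<s_1<1$ and $0<s_2\le1-s_1$. Put $s=\min\{2s_2,s_1-s_2\}$. If $\lambda c_2\alpha_0\gamma_0\ge s$, there is a constant $\Upsilon$ such that

$$D_k\le\Upsilon(k+1)^{-s}\qquad\text{for all }k\ge0 .$$

Proof: Appendix D.2.

This is the rate of [MA22, Theorem 7]. For $(s_1,s_2)=(\frac34,\frac14)$ it is $O(1/\sqrt k)$.

### 2.4 Regret Bound

**Corollary 1.** In the setting of Theorem 3 with $(s_1,s_2)=(\frac34,\frac14)$,

$$\mathbb E\sum_{k=1}^K\chi_k\big(\mathcal F(\bar x_k)-\mathcal F(x^*)\big)\le\Upsilon L\big(\sqrt{K+1}-1\big).$$

Proof: Appendix E.

## 3. Conclusion

Almost sure convergence of 1P-DSGT follows from one drift inequality, once the error is measured from a ball around the optimum and the two network errors are merged. For convex objectives with a unique minimizer, the same inequality proves that the iterates are bounded. The argument uses the estimator only through (4) and (5), so it applies to any estimator with those two properties.

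## Appendix A. Estimated Gradient

By Assumptions 3 and 6,

$$\|g_{i,k}\|\le c_3\Big(|f_i(0,S_{i,k})|+L_{S_{i,k}}\big(\|x_{i,k}\|+c_3\gamma_k\big)+|\zeta_{i,k}|\Big).$$

Square, apply $\mathbb E_k$ and sum over $i$. Since $\gamma_k$ is bounded, this gives (4). By induction, all the variables in (2) are square integrable.

Integrating out the noise and the state gives $\mathbb E_kg_{i,k}=\mathbb E_k[\Phi_{i,k}F_i(x_{i,k}+\gamma_k\Phi_{i,k})]$. For $\|\Phi\|\le c_3$, Taylor's formula gives

$$|F_i(x+\gamma\Phi)-F_i(x)-\gamma\langle\Phi,\nabla F_i(x)\rangle|\le\tfrac12Lc_3^2\gamma^2 .$$

Hence, by Assumption 6,

$$\|\mathbb E_kg_{i,k}-c_2\gamma_k\nabla F_i(x_{i,k})\|\le\tfrac12Lc_3^3\gamma_k^2=c_2\kappa\gamma_k^2 .$$

To obtain (5), average over $i$ and use

$$\frac1n\sum_i\|\nabla F_i(x_{i,k})-\nabla F_i(\bar x_k)\|\le\frac Ln\sum_i\|x_{i,k}-\bar x_k\|\le\frac L{\sqrt n}u_k .$$

This is the standard computation, also made in [MA22, Appendix A]. ∎

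## Appendix B. Stochastic Noise

Dividing the inequality of Lemma 2 by $\prod_{j\le k}(1+\beta_j)$, which has a finite limit, reduces the lemma to the case $\beta_k=0$. Then $V_k+\sum_{j<k}(\eta_j-\xi_j)$ is a supermartingale. Stop it at the first $k$ with $\sum_{j\le k}\xi_j>N$. The stopped process is at least $-N$, so it converges almost surely. Almost every path is never stopped for some integer $N$. Hence $V_k+\sum_{j<k}\eta_j$ has a finite limit almost surely. Both terms are nonnegative and the second is nondecreasing, so both converge. ∎

## Appendix C. Proof of Convergence

The network enters only through the following pathwise inequality.

**Lemma 3.** Under Assumptions 1 and 5, the numbers $\theta_k=\sum_{j\ge0}r^j\alpha_{k+j}$ satisfy $\theta_k\ge\alpha_k$ and $\sum\theta_k^2<\infty$. Moreover, there are $\mathcal H_k$-measurable variables $q_k\ge u_k$, with $q_0=u_0$, such that

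$$q_{k+1}^2\le rq_k^2+\frac4{1-r}\theta_k^2\|\mathbf g_k\|^2. \tag{7}$$

Proof: Appendix C.2.

### C.1 Proof of Theorem 1

Fix $\varepsilon>0$. Let $p_k$ be the projection of $\bar x_k$ onto the closed ball of radius $\varepsilon$ around $x^*$. Define the distance to this ball, the effective step size and the radial slope by

$$v_k=\|\bar x_k-p_k\|,\qquad a_k=c_2\alpha_k\gamma_k,\qquad m(x)=\frac{\langle x-x^*,\nabla\mathcal F(x)\rangle}{\|x-x^*\|},$$

with $m(x^*)=0$.

**The drift inequality.** The vector $\bar x_k-p_k$ is a nonnegative multiple of $\bar x_k-x^*$, so $\langle\bar x_k-p_k,\nabla\mathcal F(\bar x_k)\rangle=v_km(\bar x_k)$. Since $p_k$ lies in the ball, (3) gives $v_{k+1}\le\|\bar x_k-p_k-\alpha_k\bar g_k\|$. Expanding the square and using (5), we get

$$\mathbb E_kv_{k+1}^2\le v_k^2-\Delta_k+\frac{2L}{\sqrt n}a_kv_ku_k+\alpha_k^2\,\mathbb E_k\|\bar g_k\|^2,\qquad \Delta_k:=2a_kv_k\big(m(\bar x_k)-\kappa\gamma_k\big). \tag{8}$$

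Let $V_k=1+v_k^2+q_k^2$. Since $\|\mathbf x_k\|\le q_k+\sqrt n(\|x^*\|+\varepsilon+v_k)$, inequality (4) bounds $\mathbb E_k\|\mathbf g_k\|^2$, and hence $\mathbb E_k\|\bar g_k\|^2$, by a constant times $V_k$. Also $a_k$ is at most a constant times $\theta_k$, and

$$\frac{2L}{\sqrt n}a_kv_ku_k\le\frac{1-r}2q_k^2+\frac{2L^2}{1-r}a_k^2v_k^2 .$$

Adding (8) to the conditional expectation of (7) therefore gives, for a deterministic constant $C_\varepsilon$,

$$\boxed{\ \mathbb E_kV_{k+1}\le(1+C_\varepsilon\theta_k^2)V_k-\frac{1-r}2q_k^2-\Delta_k.\ } \tag{9}$$

**The slope exceeds the bias.** Away from $x^*$, the function $m$ is continuous and positive. On almost every path there is thus a number $\mu>0$ such that $m(\bar x_k)\ge\mu$ whenever $v_k>0$:

- In case 1, convexity makes $m$ nondecreasing along each ray from $x^*$. Take for $\mu$ its minimum on the sphere $\|x-x^*\|=\varepsilon$.
- In case 2, take its minimum on a compact annulus $\varepsilon\le\|x-x^*\|\le N$, with $N$ large enough for the path.

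Since $\gamma_k\to0$, it follows that almost surely

$$\Delta_k\ge\mu a_kv_k\ge0\qquad\text{for all large }k. \tag{10}$$

**Passing to the limit.** By (10), $\sum\Delta_k^-<\infty$ almost surely. Apply Lemma 2 to (9) with $\xi_k=\Delta_k^-$ and $\eta_k=\frac{1-r}2q_k^2+\Delta_k^+$, and use (10) once more. Almost surely,

$$V_k\text{ converges},\qquad\sum q_k^2<\infty,\qquad\sum a_kv_k<\infty .$$

The second statement gives $\sum u_k^2<\infty$. The first two show that $v_k$ converges. Its limit is zero by the third, because $\sum a_k=\infty$. Thus $\limsup_k\|\bar x_k-x^*\|\le\varepsilon$ almost surely. Taking $\varepsilon=1,\frac12,\frac13,\dots$ finishes the proof. ∎

### C.2 Proof of Lemma 3

Clearly $\theta_k=\alpha_k+r\theta_{k+1}\ge\alpha_k$, and the triangle inequality gives $\|\theta\|_{\ell^2}\le\|\alpha\|_{\ell^2}/(1-r)$.

Let $\mathbf z_k=\mathbf y_k-\mathbf g_k$. Then $\mathbf z_0=0$, and $J\mathbf z_k=0$ by (3). So (2) gives

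$$\mathbf x_{k+1}-\mathbf 1\bar x_{k+1}=(W-J)(\mathbf x_k-\mathbf 1\bar x_k-\alpha_k\mathbf z_k-\alpha_k\mathbf g_k),\qquad \mathbf z_{k+1}=(W-J)\mathbf z_k+(W-I)\mathbf g_k .$$

In particular, $\mathbf z_k$ is $\mathcal H_k$-measurable. By (1),

$$u_{k+1}\le r^2\big(u_k+\alpha_k\|\mathbf z_k\|+\alpha_k\|\mathbf g_k\|\big),\qquad\|\mathbf z_{k+1}\|\le r^2\|\mathbf z_k\|+2\|\mathbf g_k\| .$$

Set $q_k=u_k+r\theta_k\|\mathbf z_k\|$. The first inequality plus $r\theta_{k+1}$ times the second gives

$$q_{k+1}\le r^2u_k+r^2\theta_k\|\mathbf z_k\|+2\theta_k\|\mathbf g_k\|\le rq_k+2\theta_k\|\mathbf g_k\| .$$

Convexity of the square gives $(ra+b)^2\le ra^2+b^2/(1-r)$, and (7) follows. ∎

## Appendix D. Convergence Rate

### D.1 Proof of Theorem 2

The induction follows [MA22, Appendix D], with its two cases treated together. Inequality (8) also holds for $\varepsilon=0$, where $v_k^2=d_k$. When $\chi_k=1$ we have $\|\bar x_k\|\le R$, so $m(\bar x_k)\ge\lambda v_k$. Moreover,

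$$\frac{2c_2L}{\sqrt n}v_ku_k\le(2\lambda c_2-A)v_k^2+Cu_k^2 .$$

Multiply (8) by the $\mathcal H_k$-measurable variable $\chi_k$ and take expectations. Using $\chi_{k+1}\le\chi_k$, $\mathbb E[\chi_kv_k]\le\sqrt{D_k}$ and $2c_2\kappa=B$, we obtain

$$D_{k+1}\le(1-A\alpha_k\gamma_k)D_k+\alpha_k\gamma_k\Big(B\gamma_k\sqrt{D_k}+CU_k+\bar M\alpha_k/\gamma_k\Big).$$

If $k\ge K$ and $D_k\le\varsigma^2h_k$, then (6) bounds the right side by $(1-\sigma\alpha_k\gamma_k)\varsigma^2h_k\le\varsigma^2h_{k+1}$. ∎

### D.2 Proof of Theorem 3

Since $\alpha_k$ decreases, $\theta_k\le\alpha_k/(1-r)$. By (4) and (7), the numbers $Q_k=\mathbb E[\chi_kq_k^2]$ satisfy $Q_{k+1}\le rQ_k+O(\alpha_k^2)$. As $r<1$ and $\alpha_k/\alpha_{k+1}\to1$, the ratio $Q_k/\alpha_k^2$ is bounded. Thus $U_k=O(\alpha_k^2)$.

Take $h_k=(k+1)^{-s}$, $\sigma=\lambda c_2$ and $A=\frac32\lambda c_2$. Since $s_1+s_2\le1$ and $\sigma\alpha_0\gamma_0\ge s$,

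$$\frac{h_{k+1}}{h_k}\ge1-\frac s{k+1}\ge1-\sigma\alpha_k\gamma_k .$$

Each of $\gamma_k^2$, $\alpha_k/\gamma_k$ and $U_k$ is $O(h_k)$, so (6) holds for all $k$ once $\varsigma$ is large. Choose $K$ with $A\alpha_K\gamma_K\le1$, and enlarge $\varsigma$ so that $D_k\le\varsigma^2h_k$ for $k\le K$. Theorem 2 gives the claim with $\Upsilon=\varsigma^2$. ∎

## Appendix E. Regret Analysis

Smoothness and $\nabla\mathcal F(x^*)=0$ give $\mathcal F(\bar x_k)-\mathcal F(x^*)\le\frac L2d_k$. By Theorem 3, the expectation in Corollary 1 is at most

$$\frac{\Upsilon L}2\sum_{k=1}^K\frac1{\sqrt{k+1}}\le\Upsilon L\big(\sqrt{K+1}-1\big),$$

as in [MA22, Appendix E]. ∎

## References

S. A. Alghunaim, H. Cai and A. H. Sayed (2026). On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958.

P. Bianchi, G. Fort and W. Hachem (2013). Performance of a distributed stochastic approximation algorithm. *IEEE Transactions on Information Theory* 59. arXiv:1203.1505.

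A. Dvoretzky (1956). On stochastic approximation. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, vol. I, 39–55.

A. D. Flaxman, A. T. Kalai and H. B. McMahan (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. *ACM–SIAM Symposium on Discrete Algorithms*.

R. L. Karandikar and M. Vidyasagar (2023). Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications. arXiv:2312.02828.

H. J. Kushner and D. S. Clark (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

X. Liu, Z. Xie and S. Zhang (2025). Extensions of Robbins–Siegmund theorem with applications in reinforcement learning. arXiv:2509.26442.

Y. Liu, T. Lin, A. Koloskova and S. U. Stich (2023). Decentralized gradient tracking with local steps. arXiv:2301.01313.

[MA22] E. Mhanna and M. Assaad (2022). Zero-order one-point estimate with distributed stochastic gradient-tracking technique. arXiv:2210.05618.

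E. Mhanna and M. Assaad (2023). Single point-based distributed zeroth-order optimization with a non-convex stochastic objective function. *International Conference on Machine Learning*. Revised version: arXiv:2410.05942.

E. Mhanna and M. Assaad (2024). Zero-order one-point gradient estimate in consensus-based distributed stochastic optimization. *Transactions on Machine Learning Research*.

S. Pu and A. Nedić (2021). Distributed stochastic gradient tracking methods. *Mathematical Programming* 187. arXiv:1805.11454.

G. Qu and N. Li (2018). Harnessing smoothness to accelerate distributed optimization. *IEEE Transactions on Control of Network Systems* 5.

H. Robbins and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 233–257.

J. C. Spall (1997). A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica* 33, 109–112.

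R. Xin, U. A. Khan and S. Kar (2020). An improved convergence analysis for decentralized online stochastic non-convex optimization. arXiv:2008.04195.
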